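\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\defeq}{\triangleq}
\newcommand{\eps}{\varepsilon}
\newcommand{\unit}{\mathrm{unit}}
\newcommand{\tim}{\mathrm{time}}
\newcommand{\est}{\widehat{\theta}^{\,\mathrm{DR}}_{i,t}}
\newcommand{\pnn}{p_{\mathrm{nn}}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bS}{\mathbf{S}}
\DeclareMathOperator{\avg}{avg}

\title{A short analysis of doubly robust nearest neighbors\\ in factor models}
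\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the entry-wise guarantee of Dwivedi et al.\ for doubly robust nearest neighbors in non-linear factor models with missing data. The estimated distances and the final estimate are both averages over random sets. One exponential inequality, proved in a few lines, controls both, with no concentration bound for their denominators or for the weights of individual observations. The argument also improves the guarantee in two ways: (1) It needs no regularity condition on the thresholds and no logarithms of the neighborhood sizes. (2) It bounds the bias by a product of a unit term and a time term, also for non-linear models. We keep a second-order noise term that the original proof sets aside, and show by example that the statement is false in general without it. The original statement follows as printed whenever that term is of lower order, for instance when the noise variance is normalized to one.
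\end{abstract}

\section{Introduction}

Latent factor models let one recover the entries of a noisy, partially observed matrix by borrowing information across its rows (units) and columns (time points). For unit $j\in[N+1]$ and time $s\in[T+1]$, the outcome is
\begin{align}
Y_{j,s}=\theta_{j,s}+\eps_{j,s}\qquad\text{with}\qquad\theta_{j,s}=f(u_j,v_s),
\end{align}
and it is revealed only if an indicator $A_{j,s}$ equals $1$. The function $f$ and the factors $u_j,v_s\in\mathbb{R}^d$ are unknown. The task is to estimate one prescribed entry $\theta_{i,t}$.

Nearest neighbor (NN) methods are well suited to this task because they admit entry-wise guarantees for non-linear $f$ \cite{li,counterfactual,twosided}. Unit-NN averages $Y_{j,t}$ over units $j$ that resemble $i$, and time-NN averages $Y_{i,s}$ over times $s$ that resemble $t$. Dwivedi et al.~\cite{dr} combine the two. Their doubly robust estimate (DR-NN) averages $Y_{i,s}+Y_{j,t}-Y_{j,s}$ over both kinds of neighbors, and their main result \cite[Thm.~3.1]{dr} is a non-asymptotic bound on its error. To our knowledge, theirs is the only proof of this result. Most of it deals with missingness, which gives each distance a random denominator and each observation a random weight.

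\paragraph{Our contributions}
We show that these denominators and weights need not be studied. An average exceeds $x$ only if the sum of its terms, each reduced by $x$, is non-negative, and the missingness can be integrated out of the exponential moment of that sum. This gives one lemma (Lem.~\ref{lem:avg}), which we apply once to the distances and once to the noise. The rest of the proof is a calculus identity and a one-line count of neighbors. The resulting bound (Thm.~\ref{thm:main}) covers the non-linear and bilinear models together.

The original statement needs one correction. Its proof invokes Bernstein's inequality and explicitly ignores the second-order term \cite[App.~A.3]{dr}. We prove the theorem in its full generality with this term restored, and as printed when the term is of lower order (Cor.~\ref{cor:orig}). Prop.~\ref{prop:needed} shows that the term cannot always be removed.

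\paragraph{Organization}
Sec.~\ref{sec:setup} fixes the model and the estimate, and Sec.~\ref{sec:main} states the guarantees. Sec.~\ref{sec:discussion} compares the argument with earlier ones and credits its ingredients, and Sec.~\ref{sec:conclusion} concludes. The whole proof of the theorem is in App.~\ref{app:main}.

\section{Problem set-up and algorithm}
\label{sec:setup}

The model and the algorithm are those of \cite{dr}. The target $(i,t)$ is fixed throughout, and all probabilities are conditional on the latent factors.

\subsection{Data generating mechanism}

\begin{assumption}[Missingness pattern]
\label{as:mcar}
The indicators $A_{j,s}$ are i.i.d.\ Bernoulli$(p)$ with $p\in(0,1]$, and are independent of the noise.
\end{assumption}

\begin{assumption}[Bounded noise]
\label{as:noise}
The variables $\eps_{j,s}$ are i.i.d.\ with mean $0$ and variance $\sigma^2$, and $|\eps_{j,s}|\le c_\eps$ for some $c_\eps>0$.
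\end{assumption}

\subsection{Algorithm}

\paragraph{Sample split}
Independently of the data, split the $N$ units other than $i$ into $\bN_1,\bN_2$, and the $T$ times other than $t$ into $\bT_1,\bT_2$. The split is described in \cite[Rem.~2]{dr} as a uniformly random division into equal halves, while the proof there uses independent fair coins. We allow either scheme.

\paragraph{Neighbors}
For $j\ne i$ and $s\ne t$, the estimated distances are
\begin{align*}
\widehat\rho^{\,\unit}(j)&\defeq\avg\big\{(Y_{i,s}-Y_{j,s})^2:\ s\in\bT_1,\ A_{i,s}A_{j,s}=1\big\},\\
\widehat\rho^{\,\tim}(s)&\defeq\avg\big\{(Y_{j,t}-Y_{j,s})^2:\ j\in\bN_2,\ A_{j,t}A_{j,s}=1\big\},
\end{align*}
where $\avg$ is the arithmetic mean over the listed indices. Given thresholds $\eta_1,\eta_2$, the usable unit and time neighbors are
\begin{align*}
\bR\defeq\{j\in\bN_1:\widehat\rho^{\,\unit}(j)\le\eta_1,\ A_{j,t}=1\},\qquad
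\bC\defeq\{s\in\bT_2:\widehat\rho^{\,\tim}(s)\le\eta_2,\ A_{i,s}=1\}.
\end{align*}

\paragraph{DR-NN}
With $\bO\defeq\{(j,s)\in\bR\times\bC:A_{j,s}=1\}$, the estimate is
\begin{align}
\est\defeq\avg\big\{Y_{i,s}+Y_{j,t}-Y_{j,s}:\ (j,s)\in\bO\big\}.
\end{align}

\begin{remark}[Empty averages]
A distance with no terms is left undefined in \cite{dr}; we set it to $0$. If $\bO$ is empty, the estimate may be defined in any way, since we count this event as a failure.
\end{remark}

\section{Main results}
\label{sec:main}

We state our bound first and then derive the guarantee of \cite{dr} from it.

\subsection{Set-up for analysis}

\begin{assumption}[Non-linear factor model]
\label{as:f}
The function $f$ is twice continuously differentiable on a product of two convex sets containing the factors, and $\|\nabla^2_{uv}f\|_{\mathrm{op}}\le L_H$ there. All entries satisfy $|\theta_{j,s}|\le D$. For some positive $c_{f,1},c_{f,2},\alpha_1,\alpha_2$,
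\begin{align*}
\rho^{\unit}(j)&\defeq\frac1{T+1}\sum_{s=1}^{T+1}(\theta_{i,s}-\theta_{j,s})^2\ge c_{f,1}\|u_j-u_i\|_2^{\alpha_1}\quad\text{for all }j,\\
\rho^{\tim}(s)&\defeq\frac1{N+1}\sum_{j=1}^{N+1}(\theta_{j,t}-\theta_{j,s})^2\ge c_{f,2}\|v_s-v_t\|_2^{\alpha_2}\quad\text{for all }s.
\end{align*}
\end{assumption}

Here $\nabla^2_{uv}f$ is the mixed block of the Hessian. The corresponding assumption in \cite{dr} is stronger, as it bounds the whole Hessian.

\paragraph{Shorthands}
For $\delta\in(0,1)$, put
\begin{gather*}
e_\delta\defeq32(D+c_\eps)^2\sqrt{\log(4\max(N,T)/\delta)},\\
\eta_1'\defeq\eta_1-2\sigma^2-\frac{e_\delta}{p\sqrt T},\qquad
\eta_2'\defeq\eta_2-2\sigma^2-\frac{e_\delta}{p\sqrt N},\\
\bS_1\defeq\{j\ne i:\rho^{\unit}(j)\le\eta_1'\},\qquad
\bS_2\defeq\{s\ne t:\rho^{\tim}(s)\le\eta_2'\},
\end{gather*}
and let $S_1\defeq|\bS_1|$ and $S_2\defeq|\bS_2|$. These are the quantities of \cite{dr}, with values given to the two universal constants in $e_\delta$. The sizes are written there as $S_{i,\eta_1'}$ and $S_{t,\eta_2'}$. When $S_1,S_2\ge1$, we also define two radii and a noise scale:
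\begin{gather*}
r_1\defeq\bigg(\frac{\eta_1'+2e_\delta/(p\sqrt T)}{c_{f,1}}\bigg)^{1/\alpha_1},\qquad
r_2\defeq\bigg(\frac{\eta_2'+2e_\delta/(p\sqrt N)}{c_{f,2}}\bigg)^{1/\alpha_2},\\
w\defeq\frac{\log(2/\delta)}{p}\bigg(\frac1{S_1}+\frac1{S_2}+\frac1{p^2S_1S_2}\bigg).
\end{gather*}

\subsection{Non-asymptotic guarantee}

\begin{theorem}[Entry-wise error of DR-NN]
\label{thm:main}
Suppose that Assum.~\ref{as:mcar}--\ref{as:f} hold, $\delta\in(0,1)$, and $S_1,S_2\ge1$. Then
\begin{align}
\label{eq:main}
|\est-\theta_{i,t}|\le L_Hr_1r_2+20\,\sigma\sqrt w+400\,c_\eps\min(w,1)
\end{align}
with probability at least $1-2\delta-e^{-pS_1/16}-e^{-pS_2/16}-e^{-p^3S_1S_2/16}$.
\end{theorem}

The proof is in App.~\ref{app:main}; we have not optimized the constants. For comparison, \cite[Thm.~3.1]{dr} imposes the regularity condition
\begin{align}
\label{eq:reg}
e_\delta\big(S_1^{-1/2}+S_2^{-1/2}\big)\le p,
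\end{align}
which forces $S_1,S_2\ge1$. It asserts that $(\est-\theta_{i,t})^2\le\mathbb B+\mathbb V$ with probability at least $\pnn$, where, for universal constants $c,c'>0$,
\begin{align*}
\mathbb B&\defeq32L_H^2(r_1^4+r_2^4),\\
\mathbb V&\defeq\frac{c\sigma^2}{p}\bigg(\frac{\log(S_2/\delta)}{S_1}+\frac{\log(S_1/\delta)}{S_2}+\frac{\log(S_1S_2/\delta)}{p^2S_1S_2}\bigg),\\
\pnn&\defeq1-2\delta-2S_1e^{-c'p^2S_1}-2S_2e^{-c'p^2S_2}-e^{-c'p^3S_1S_2}.
\end{align*}
Write $\mathbb H\defeq(800\,c_\eps\min(w,1))^2$ for the second-order Bernstein term. Squaring \eqref{eq:main} gives the next result (see App.~\ref{app:cor}).

\begin{corollary}[The guarantee of Dwivedi et al.]
\label{cor:orig}
There are universal constants $c,c'>0$ such that, in the setting of Thm.~\ref{thm:main},
\begin{align}
\label{eq:orig}
(\est-\theta_{i,t})^2\le2L_H^2r_1^2r_2^2+\mathbb V+\mathbb H\le\mathbb B+\mathbb V+\mathbb H
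\end{align}
with probability at least $\pnn$. The term $\mathbb H$ can be deleted in each of the following cases:
\begin{enumerate}
\item[(a)] $c_\eps^2w\le\sigma^2$;
\item[(b)] condition \eqref{eq:reg} holds and $\sigma(D+c_\eps)\ge1$, the latter being automatic if $\sigma\ge1$;
\item[(c)] the factor $\sigma^2$ in $\mathbb V$ is replaced by $c_\eps^2$.
\end{enumerate}
\end{corollary}

A normalization appears in (b) because condition \eqref{eq:reg} is not invariant under rescaling the outcomes. Some restriction is unavoidable, as we show in App.~\ref{app:needed}.

\begin{proposition}[The second-order term is needed]
\label{prop:needed}
Whatever positive universal constants are used in $e_\delta$, $\mathbb V$ and $\pnn$, there is an instance satisfying all hypotheses of \cite[Thm.~3.1]{dr} in which $\P[(\est-\theta_{i,t})^2\le\mathbb B+\mathbb V]<\pnn$.
\end{proposition}

\begin{remark}[Bilinear factor model]
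Let $f(u,v)=\langle u,v\rangle$, and let $\lambda_{\unit},\lambda_{\tim}>0$ be the least eigenvalues of $\frac1{N+1}\sum_ju_ju_j^\top$ and $\frac1{T+1}\sum_sv_sv_s^\top$. Assum.~\ref{as:f} holds with $L_H=1$, $\alpha_1=\alpha_2=2$, $c_{f,1}=\lambda_{\tim}$ and $c_{f,2}=\lambda_{\unit}$. Hence
\[
2L_H^2r_1^2r_2^2=\frac2{\lambda_{\unit}\lambda_{\tim}}\Big(\eta_1'+\frac{2e_\delta}{p\sqrt T}\Big)\Big(\eta_2'+\frac{2e_\delta}{p\sqrt N}\Big).
\]
This is exactly the bias term of \cite[Cor.~1]{dr}, which is derived there by a separate argument.
\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with the original proof}

We keep the outline of \cite[App.~A]{dr}: separate bias from noise, show that the estimated distances are accurate, and use the sample split for independence. The savings are in the steps themselves.

\paragraph{Distances}
The original proof expands each distance into a signal term, a noise term and a cross term. It bounds these and the random denominator separately, using sub-Gaussian tails and a lemma on weighted Bernoulli sums, and then reassembles the ratio. Here the square is never expanded, and Lem.~\ref{lem:avg} applies directly.

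\paragraph{Noise}
The original proof splits the noise into three weighted sums and applies Bernstein's inequality to each. It controls the weights through two-sided bounds on the number of observations in every neighboring row and column, union bounds over these, and lower bounds on the totals. All of this is replaced by a second use of Lem.~\ref{lem:avg}.

\paragraph{Bias}
One integral identity replaces three Taylor expansions and the separate treatment of bilinear $f$.

\subsection{Related work}

\paragraph{Concentration under dependence}
Writing a dependent sum as an average of independent sums is Hoeffding's device for $U$-statistics \cite{hoeffding}. Janson \cite{janson} developed it for general partitions into independent classes, and the product form of H\"older's inequality that we use appears in \cite{prw}. Inequality \eqref{eq:sample} below is the familiar first step in proofs of the Chernoff bound, and clearing a denominator is standard for ratio estimates.

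The noise in DR-NN resembles an incomplete $U$-statistic. Maurer \cite{maurer} and Ke \cite{ke} prove Bernstein inequalities for such statistics, the latter by coloring the edges of the sampling graph. For random designs, both condition on the design and then bound its degrees. Lem.~\ref{lem:avg} takes the steps in the other order: it integrates out the design and then partitions the complete index set. This order, and the use of one inequality for both stages of DR-NN, is what shortens the proof.

\paragraph{Bias cancellation}
The combination $Y_{i,s}+Y_{j,t}-Y_{j,s}$ and its cancellation of first-order Taylor terms also occur in blind regression \cite{lee} and in two-way matching \cite{ffw}. For distribution-valued entries, Feitelberg et al.~\cite{feitelberg} obtain a product bias by assuming a product bound on mixed differences. The identity that gives such a bound here is textbook calculus.

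\section{Conclusion}
\label{sec:conclusion}

The non-asymptotic guarantee for DR-NN reduces to one inequality for averages over random sets and one identity for mixed differences. As in \cite{dr}, the analysis relies on sample splitting and on entries missing completely at random. It would be of interest to find an equally short argument for the estimate computed without a split.

\appendix

\section{Proof of Thm.~\ref{thm:main}: Entry-wise error of DR-NN}
\label{app:main}

We reduce the theorem to two claims and state our one lemma in App.~\ref{app:decomp}. The claims are proved in App.~\ref{app:bias} and~\ref{app:var}, and the lemma in App.~\ref{app:lemma}.

\subsection{Basic decomposition}
\label{app:decomp}

If $\bO\ne\emptyset$, then $\est-\theta_{i,t}$ is the average over $\bO$ of $Z_{j,s}-\Delta_{j,s}$, where
\[
Z_{j,s}\defeq\eps_{i,s}+\eps_{j,t}-\eps_{j,s}\qquad\text{and}\qquad
\Delta_{j,s}\defeq\theta_{i,t}-\theta_{i,s}-\theta_{j,t}+\theta_{j,s}.
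\]
Let $\widehat\eps$ be the average of $Z_{j,s}$ over $\bO$. Let $\mathcal E$ be the event that, for all $j\ne i$ and $s\ne t$,
\[
|\widehat\rho^{\,\unit}(j)-\rho^{\unit}(j)-2\sigma^2|\le\frac{e_\delta}{p\sqrt T}
\qquad\text{and}\qquad
|\widehat\rho^{\,\tim}(s)-\rho^{\tim}(s)-2\sigma^2|\le\frac{e_\delta}{p\sqrt N}.
\]
Since $|\widehat\eps|\le3c_\eps$ in any case, the theorem follows from the claims
\begin{align}
\label{eq:bias}
\P[\mathcal E]\ge1-\delta,\quad\text{and on }\mathcal E,\quad|\Delta_{j,s}|\le L_Hr_1r_2\ \text{ for all }(j,s)\in\bR\times\bC,
\end{align}
and, with $x_\star\defeq20\sigma\sqrt w+400c_\eps w$,
\begin{align}
\label{eq:var}
\P\big[\mathcal E\cap\{\bO=\emptyset\text{ or }|\widehat\eps|>x_\star\}\big]\le\delta+e^{-pS_1/16}+e^{-pS_2/16}+e^{-p^3S_1S_2/16}.
\end{align}

Call a random subset $O$ of a finite non-empty set $I$ a \emph{$q$-sample}, where $q>0$, if
\begin{align}
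\label{eq:sample}
\E\prod_{k\in O}a_k\le\prod_{k\in I}e^{q(a_k-1)}\qquad\text{for all numbers }a_k\ge0.
\end{align}
Keeping each element of $I$ independently with probability $q$ gives a $q$-sample, because $1+q(a-1)\le e^{q(a-1)}$. A uniformly random half is a $\frac12$-sample. Indeed, by Maclaurin's inequality \cite[Thm.~52]{hlp}, the average of $\prod_{k\in O}a_k$ over all $m$-element subsets $O$ is at most $\bar a^m\le e^{m(\bar a-1)}$, where $\bar a$ is the mean of the $a_k$. Finally, keeping each element of a $q$-sample independently with probability $q'$ gives a $qq'$-sample: apply \eqref{eq:sample} to the numbers $1+q'(a_k-1)$.

\begin{lemma}[Averages over random sets]
\label{lem:avg}
Let $(Z_k)_{k\in I}$ satisfy $|Z_k|\le b$, $\E Z_k^2\le\nu$ and $\sum_k\E Z_k=0$. Suppose $I$ can be partitioned into $\chi$ classes, within each of which the $Z_k$ are mutually independent. Let $O$ be a $q$-sample independent of $(Z_k)_{k\in I}$. Let $\bar Z$ be the average of $Z_k$ over $O$, or any number in $[-b,b]$ if $O=\emptyset$. Then for $x>0$,
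\[
\P[|\bar Z|>x]\le2\exp\bigg(-\frac{Jx^2}{8(\nu+b\min(x,b))}\bigg),\qquad\text{where}\quad J\defeq\frac{q|I|}{1+q\chi}.
\]
\end{lemma}

\subsection{Proof of the bound \eqref{eq:bias} on bias}
\label{app:bias}

Put $b=4(D+c_\eps)^2$ and $\Lambda=\log(4\max(N,T)/\delta)\ge1$, so that $e_\delta=8b\sqrt\Lambda$. Fix $j\ne i$. The variables $X_s=(Y_{i,s}-Y_{j,s})^2$ are independent and lie in $[0,b]$. The average of $\E X_s$ over all $s$ is $\rho^{\unit}(j)+2\sigma^2$. Its average $\mu$ over $s\ne t$ differs from this by at most $b/(T+1)\le b\sqrt\Lambda/(p\sqrt T)$.

The set $\{s\in\bT_1:A_{i,s}A_{j,s}=1\}$ is a $\frac{p^2}2$-sample of the times $s\ne t$. Apply Lem.~\ref{lem:avg} to $X_s-\mu$ with $\nu=b^2$ and $\chi=1$. Since $J\ge p^2T/3$,
\[
\P\Big[|\widehat\rho^{\,\unit}(j)-\mu|>\frac{7b\sqrt\Lambda}{p\sqrt T}\Big]\le2e^{-49\Lambda/48}\le\frac{\delta}{N+T}.
\]
The time distances are handled in the same way, and a union bound gives $\P[\mathcal E]\ge1-\delta$.

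On $\mathcal E$, each $j\in\bR$ has $\rho^{\unit}(j)\le\eta_1'+2e_\delta/(p\sqrt T)$, so $\|u_j-u_i\|_2\le r_1$ by Assum.~\ref{as:f}. Likewise $\|v_s-v_t\|_2\le r_2$ for $s\in\bC$. The fundamental theorem of calculus, applied in each argument of $f$, gives
\[
\Delta_{j,s}=\int_0^1\!\!\int_0^1(u_j-u_i)^\top\,\nabla^2_{uv}f\big(u_i+y(u_j-u_i),\,v_t+z(v_s-v_t)\big)\,(v_s-v_t)\,dy\,dz.
\]
Hence $|\Delta_{j,s}|\le L_Hr_1r_2$. \qed

\subsection{Proof of the bound \eqref{eq:var} on variance}
\label{app:var}

The set $\{j\in\bN_1:A_{j,t}=1\}$ is a $\frac p2$-sample. Let $M$ count its elements in $\bS_1$. On $\mathcal E$, all of these belong to $\bR$. Markov's inequality and \eqref{eq:sample}, with $a_j=1/e$ on $\bS_1$ and $a_j=1$ elsewhere, give
\[
\P[M<pS_1/4]\le e^{pS_1/4}\,\E e^{-M}\le e^{pS_1/4-(1-1/e)pS_1/2}\le e^{-pS_1/16}.
\]
The same argument applies to $\bC$. So, with probability at most $e^{-pS_1/16}+e^{-pS_2/16}$, the event $\mathcal E$ occurs and one of the following bounds fails:
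\begin{align}
\label{eq:count}
|\bR|\ge pS_1/4,\qquad|\bC|\ge pS_2/4.
\end{align}

Now condition on the split, on all variables in the blocks $(\{i\}\cup\bN_1)\times\bT_1$ and $\bN_2\times(\{t\}\cup\bT_2)$, and on the indicators in row $i$ and column $t$. This fixes $\bR$ and $\bC$; suppose they satisfy \eqref{eq:count}. The variables $A_{j,s},\eps_{j,s},\eps_{j,t},\eps_{i,s}$ with $j\in\bN_1$ and $s\in\bT_2$ are not among those conditioned on, so they keep their joint law. Thus $\bO$ is a $p$-sample of $\bR\times\bC$, independent of the $Z_{j,s}$. It is empty with probability $(1-p)^{|\bR||\bC|}\le e^{-p^3S_1S_2/16}$.

Number the elements of $\bR$ and of $\bC$ consecutively. Classify the pairs $(j,s)$ by the difference of their numbers modulo $\chi=\max(|\bR|,|\bC|)$. Distinct pairs in one class share neither a unit nor a time, so their $Z_{j,s}$ involve disjoint noise variables. Lem.~\ref{lem:avg} therefore applies with $b=3c_\eps$, $\nu=3\sigma^2$ and, by \eqref{eq:count},
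\[
\frac1J=\frac1{p|\bR||\bC|}+\frac1{\min(|\bR|,|\bC|)}\le\frac{16w}{\log(2/\delta)}.
\]
Since $x_\star^2\ge400w(\sigma^2+c_\eps x_\star)$, we have $Jx_\star^2\ge8(\nu+bx_\star)\log(2/\delta)$. So $|\widehat\eps|>x_\star$ has conditional probability at most $\delta$. Adding the failure probabilities proves \eqref{eq:var}. \qed

\subsection{Proof of Lem.~\ref{lem:avg}: Averages over random sets}
\label{app:lemma}

We may assume $x\le b$, as otherwise the probability is zero. Put
\[
h=q\chi,\qquad\lambda=\frac{x}{4(1+h)(\nu+bx)},\qquad y_k=\lambda(Z_k-x),\qquad g_k=e^{y_k}-1.
\]
Then $|y_k|\le2b\lambda\le\frac1{2(1+h)}$, so $g_k^2\le2y_k^2$ and $|hg_k|\le1$. Two uses of $e^z\le1+z+z^2$ for $|z|\le1$ give
\begin{align}
\label{eq:taylor}
e^{hg_k}\le1+hg_k+h^2g_k^2\le1+h\big(y_k+2(1+h)y_k^2\big).
\end{align}
If $\bar Z>x$, then $\sum_{k\in O}y_k\ge0$, also when $O$ is empty. Hence
\begin{align*}
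\P[\bar Z>x]\le\E\prod_{k\in O}e^{y_k}
&\overset{(i)}{\le}\E\prod_{k\in I}e^{qg_k}
\overset{(ii)}{\le}\prod_{k\in I}\big(\E e^{hg_k}\big)^{1/\chi}\\
&\overset{(iii)}{\le}\exp\Big(q\sum_{k\in I}\E\big[y_k+2(1+h)y_k^2\big]\Big).
\end{align*}
Step (i) is \eqref{eq:sample}, applied conditionally on the $Z_k$. Step (ii) is H\"older's inequality across the $\chi$ classes, followed by independence within each class. Step (iii) uses \eqref{eq:taylor} and $1+z\le e^z$.

Because $\sum_k\E Z_k=0$, we have $\sum_k\E y_k=-|I|\lambda x$ and $\sum_k\E y_k^2\le|I|\lambda^2(\nu+x^2)\le|I|\lambda^2(\nu+bx)$. By the choice of $\lambda$, the last exponent is at most
\[
-\frac{q|I|\lambda x}{2}=-\frac{Jx^2}{8(\nu+bx)}.
\]
Replacing $Z_k$ by $-Z_k$ bounds the other tail. \qed

\section{Proof of Cor.~\ref{cor:orig}: The guarantee of Dwivedi et al.}
\label{app:cor}

With $c'=1/16$, the probability in Thm.~\ref{thm:main} is at least $\pnn$. Squaring \eqref{eq:main} gives
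\[
(\est-\theta_{i,t})^2\le2L_H^2r_1^2r_2^2+1600\,\sigma^2w+\mathbb H,
\]
and $2r_1^2r_2^2\le r_1^4+r_2^4$. We may assume $\delta<\frac12$, since otherwise $\pnn\le0$. Then $\log(2/\delta)\le2\log(1/\delta)$, so $\sigma^2w\le2\mathbb V/c$. This proves \eqref{eq:orig} for $c$ large enough.

In case (a), $\mathbb H\le800^2\sigma^2w$, which $\mathbb V$ also absorbs. In case (c), use $\sigma\le c_\eps$ and $\min(w,1)^2\le w$. In case (b), put $K=D+c_\eps$. Then $K^2\ge\sigma K\ge1$, and \eqref{eq:reg} gives $p^2\min(S_1,S_2)\ge e_\delta^2\ge1$. Hence $w\le3p\log(2/\delta)/e_\delta^2\le K^{-4}$. So $c_\eps^2w\le K^{-2}\le\sigma^2$, and case (a) applies. \qed

\section{Proof of Prop.~\ref{prop:needed}: The second-order term is needed}
\label{app:needed}

Let $N=T=n$ be large and even, and take $p=1$, $\delta=1/(10n)$ and $\eta_1=\eta_2=4$. Let $f(u,v)=u+v$ on $\mathbb R^2$, with all factors equal to $0$. We may take $D=1$, $L_H=0$, $c_{f,1}=c_{f,2}=1$ and $\alpha_1=\alpha_2=2$. Let the noise equal $\pm1$ with probability $1/(2n^2)$ each and $0$ otherwise, so that $c_\eps=1$ and $\sigma=1/n$.

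Since $e_\delta=O(\sqrt{\log n})$, we have $S_1=S_2=n$ and \eqref{eq:reg} holds for large $n$. Moreover,
\[
\mathbb B+\mathbb V=O(n^{-3}\log n)\qquad\text{and}\qquad1-\pnn=\big(\tfrac15+o(1)\big)/n.
\]
Every estimated distance is at most $4$, so $\bR=\bN_1$ and $\bC=\bT_2$. Under either splitting scheme, $\E[|\bR|+|\bC|]=n$, and each set is empty with probability at most $2^{-n}$.

Consider the event that both sets are non-empty, exactly one noise variable in the matrix is non-zero, and it lies in $\bR\times\{t\}$ or $\{i\}\times\bC$. Its probability is
\[
(n+o(1))\cdot n^{-2}(1-n^{-2})^{(n+1)^2-1}=\big(e^{-1}+o(1)\big)/n,
\]
which exceeds $1-\pnn$ for large $n$. On this event $|\est-\theta_{i,t}|$ equals $1/|\bR|$ or $1/|\bC|$. The squared error is therefore at least $n^{-2}$, which exceeds $\mathbb B+\mathbb V$ for large $n$. \qed

\end{document}
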